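# Tight Bounds for the Byzantine Secretary Problem against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Byzantine secretary problem, green items arrive at random times, red items arrive at times chosen by an adversary, and we must pick one of the $n$ items without seeing the colors. Existing analyses need the adversary to commit to the red items in advance. We ask what is possible when it can react to the green items that have already arrived, and we answer this for both standard objectives.

The best probability of picking an item as good as the second-best green item is $\Theta(1/\log n)$. Each further green item dropped from the benchmark applies exactly one more logarithm: for the $k$-th best green item the answer is $\Theta_k(1/\log^{(k-1)} n)$. The best expected value is a $\Theta(1/\log\log^* n)$ fraction of the second-best green value. This improves the $\Omega(1/\log^* n)$ guarantee of Argue, Gupta, Molinaro and Singla exponentially, against a stronger adversary.

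## 1 Introduction

The secretary problem shows how much a random arrival order can help an online algorithm: a simple threshold rule picks the best of $n$ items with probability $1/e$ [Dyn63]. The rule is fragile, however, and one large item planted at the start defeats it.

The *Byzantine secretary* model [BGSZ20, KM20] asks for algorithms that survive such tampering. *Green* items $g_1,g_2,\dots$, indexed by non-increasing value, arrive at independent uniform times in $[0,1]$. An adversary adds any number of *red* items at times of its choice. No algorithm can compete with $g_1$, so the usual benchmark is $\mathrm{val}(g_2)$. Argue, Gupta, Molinaro and Singla [AGMS22] showed how to reach this benchmark with probability $\Omega(1/\log n)$, and how to get expected value $\Omega(\mathrm{val}(g_2)/\log^* n)$. These are the best published single-item bounds that we know of.

That paper also treats prophet inequalities with augmentations [ISW20], and its two adversaries differ in a basic way. The prophet adversary is *adaptive*: each perturbation may depend on the history. The Byzantine adversary is *oblivious*: it places all red items before any green time is drawn. The single-item analyses rely on this, because they treat the largest red value in each time interval as a constant. A bidder who answers every honest bid with a burst of fake ones is outside the model. This leads to our question:

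> *How well can we solve the Byzantine secretary problem if the adversary watches the green items arrive and reacts to them?*

### 1.1 Our Results

Our adversary sees the past but not the future arrival times (see §2.1). Logarithms are in base 2, and $\log^{(k)}$ denotes the $k$-fold iterate.

**Probability Maximization.** Our first result finds the optimal success probability for each benchmark $g_k$.

**Theorem 1.1 (Adaptive Probability Maximization).** *Fix $k\ge2$. Against an adaptive adversary, the best probability of picking an item of value at least $\mathrm{val}(g_k)$ that an algorithm can guarantee is $\Theta_k(1/\log^{(k-1)}n)$.*

(See §2 for the algorithm and §4 for the lower bound.) So the $1/\log n$ rate of [AGMS22] can be attained against an adaptive adversary, and there it is optimal. For $g_3$ the answer is $\Theta(1/\log\log n)$.

**Value Maximization.** Our second result finds the optimal competitive ratio.

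**Theorem 1.2 (Adaptive Value Maximization).** *Against an adaptive adversary, the best expected value that an algorithm can guarantee is $\Theta(1/\log\log^*n)\cdot\mathrm{val}(g_2)$.*

(See §3 for the algorithm and §5 for the lower bound.) The algorithm applies in particular to an oblivious adversary, where it improves on the fractions $1/(\log^*n)^2$ of [BGSZ20] and $1/\log^*n$ of [AGMS22].

In the classical problem the two objectives have the same optimal guarantee, and [BGSZ20] noted that no such equivalence was known in their model. Under adaptivity the two are far apart. Our lower bounds use adaptivity, and we make no claim that they hold for an oblivious adversary. We also leave open the optimal value guarantee for $g_k$ with $k\ge3$.

### 1.2 Our Techniques

**Algorithms.** The adversary cannot react to a green item until it arrives. So the green item lands at a random position in a fixed *null stream*, and a test that looks only at the past can catch it.

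Suppose we have $M$ candidate thresholds, one of which is the benchmark. A noisy binary search marks $O(\log M)$ items. With constant probability, either many marked items are good, or the next green item is marked. In the second case the marked values form a new and exponentially shorter candidate list. Iterating gives the algorithm of Theorem 1.1.

For value maximization we use the idea from [BGSZ20, AGMS22] that an estimate of the benchmark either earns value or improves exponentially. Those papers then guess among $\log^*n$ intervals. We instead extract $O((\log^*n)^2)$ candidates and search among them, which costs only the logarithm of their number.

**Lower bounds.** We build a random increasing sequence of red items, a *ladder*, whose next jump has exactly the same law as the remaining distance to the green value. A green item then looks like one more rung. After it arrives, the adversary extends the ladder for a short random time. This leaves many equally plausible candidates for the green value, and we recurse on them.

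For value maximization, extending the ladder upward would give the algorithm very valuable items. So we hide the first green item in a *decreasing* sequence of decoys. The early decoys are far more valuable than the benchmark, so each needs its own ladder to hide it. Each decoy therefore costs a constant number of exponentiations in $n$, which leaves room for $\mathrm{poly}(\log^*n)$ candidates. The second green item hides among these.

### 1.3 Further Related Work

See [GS20] for a survey of random-order models and their robustness, and [BBKTW94] for adaptive adversaries in online algorithms. Ghuge, Singla and Wang [GSW25] improved the packing results of [AGMS22] to $(1-\varepsilon)$-approximations; these need large budgets and do not cover a single item. Other corruption models include bursts [KM20], injections [GKRS20], bounded adaptive delays [GM09] and corrupted samples [HKLNP26].

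Our search uses the weighted-median rule from noisy binary search [BZ74, BH08]. Running a binary search over previously seen values comes from [BGSZ20, AGMS22]. The ladder is a quantitative version of the increasing red sequence that [BGSZ20] use to rule out the benchmark $g_1$. Its key identity is a discrete form of the self-decomposability of the exponential law [GL80]. Tower-type constructions also occur for ordinal online problems [GST23] and in differential privacy [BNSV15].

## 2 Adaptive Byzantine Secretary for Probability Maximization

### 2.1 Model and Notation

The green items have fixed non-negative values and independent uniform arrival times in $[0,1]$. The adversary, which may be randomized, starts with a schedule of red times and non-negative values. Whenever a green item arrives, the adversary sees it and may rewrite the unplayed part of the schedule. There are at most $n$ items in total. (To make it exactly $n$, add red items of value 0 at time 1.)

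The algorithm knows $n$ and sees the time and value of each item. It may pick one item, at the moment that item arrives. The game then ends, so the adversary gains nothing from watching the algorithm's decisions. The *stream* is the sequence produced if nothing is picked; it is independent of the algorithm's coins.

In §2 and §3, with benchmark $g_k$, we condition on the adversary's coins and on the times of $g_{k+1},g_{k+2},\dots$. Consider the history up to the start of an interval $I$. Those of $g_1,\dots,g_k$ that have not arrived are *pending*, and their times are independent and uniform over the remaining horizon. The *null stream* on $I$ is what would appear if no pending item arrived in $I$. It is determined by the history, and the true stream agrees with it until a pending item arrives.

### 2.2 Algorithm

The following procedure takes a set $\Theta$ of at most $M$ thresholds, where $M\ge2$, and marks some items online. If $\Theta$ is empty it marks nothing.

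> **Procedure Filter$(\Theta,M,I)$**
>
> 1. Split $I$ into $m=20\lceil\log M\rceil$ equal slots. Give each $v\in\Theta$ weight 1.
> 2. At all times, let $\tau$ be the least element of $\Theta$ such that $\{v\le\tau\}$ carries at least half of the total weight.
> 3. When an item of value at least $\tau$ arrives and fewer than $2m$ items are marked, mark it and halve the weight of every $v\le\tau$.
> 4. At the end of each slot, double the weight of every $v<\tau$.

For Theorem 1.1, split $[0,1]$ into equal intervals $I_1,\dots,I_{k+1}$. Set $M_1=n$ and $M_i=40\lceil\log M_{i-1}\rceil$. Let $\Theta_1$ be the set of values seen in $I_1$. In *round* $i=2,\dots,k$, run Filter$(\Theta_{i-1},M_{i-1},I_i)$ and let $\Theta_i$ be the set of marked values. At most $M_i$ items are marked in round $i$.

The algorithm draws $i\in\{2,\dots,k\}$ and then $j\in[M_i]$ uniformly in advance. It picks the $j$-th item marked in round $i$, if there is one.

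### 2.3 Analysis

We first analyze Filter on a fixed stream.

**Lemma 2.1.** *For every stream on $I$ and every $v^*\in\Theta$, at least one of the following holds:*

- *(a) At least $m/10$ marked items have value at least $v^*$.*
- *(b) Fewer than $2m$ items are marked, and there are at least $m/4$ slots throughout which $\tau\le v^*$.*

*Proof.* Let $W$ be the current total weight. The set $\{v\le\tau\}$ has weight at least $W/2$, and $\{v<\tau\}$ has weight less than $W/2$. So a mark multiplies $W$ by at most $3/4$, and the end of a slot multiplies it by at most $3/2$.

Let $q$ be the number of marks, and $h$ the number made while $\tau\ge v^*$. Let $b$ be the number of slots that end with $\tau>v^*$, just before the doubling. The final weight of $v^*$ is $2^{b-h}$, so
$$2^{b-h}\le M(3/2)^m(3/4)^q .$$
Taking logarithms and using $\log M\le m/20$ gives $b+0.41q\le h+0.64m$. If (a) fails then $h<m/10$, so $b<3m/4$ and $q<2m$.

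Finally, a mark never decreases $\tau$: afterwards the weight strictly below the old $\tau$ is less than $W/4$, while the total is at least $W/2$. Hence a slot that ends with $\tau\le v^*$ has $\tau\le v^*$ throughout. ∎

Applying this to the null stream handles adaptivity.

**Lemma 2.2.** *Suppose at least $|I|$ time remains after $I$. Condition on a history up to the start of $I$ in which $v^*\in\Theta$ and some pending item $g$ has value at least $v^*$. With probability at least $2^{-k-1}|I|$, either (a) holds for the true stream, or $g$ is marked and all other pending items arrive after $I$.*

*Proof.* Each pending item arrives after $I$ with probability at least $1/2$. If the null stream satisfies (a), we are done, since the true stream equals it with probability at least $2^{-k}$.

Otherwise the null stream satisfies (b). With probability at least $(|I|/4)\,2^{-(k-1)}$, item $g$ arrives in one of the slots given by (b) and the other pending items arrive after $I$. The procedure then follows its null run until $g$ arrives. At that moment $\tau\le v^*\le\mathrm{val}(g)$ and fewer than $2m$ items are marked, so $g$ is marked. ∎

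*Proof of Theorem 1.1 (algorithm).* Call round $i$ *rich* if it marks at least $M_i/20$ items of value at least $\mathrm{val}(g_k)$. Let $A_1$ be the event that $g_k$ arrives in $I_1$ and $g_1,\dots,g_{k-1}$ arrive after $I_1$. For $2\le i\le k$, let $A_i$ be the event that $g_{k-i+1}$ is marked in round $i$ and $g_1,\dots,g_{k-i}$ arrive after $I_i$. With $c=2^{-k-1}/(k+1)$ we have $\Pr[A_1]\ge c$.

Given any history in $A_{i-1}$, apply Lemma 2.2 with $v^*=\mathrm{val}(g_{k-i+2})$ and $g=g_{k-i+1}$. With conditional probability at least $c$, round $i$ is rich or $A_i$ holds. By induction, with probability at least $c^k$, some round is rich or $g_1$ is marked in round $k$.

The random pair $(i,j)$ selects a good item with probability at least $1/(20k)$ in the first case, and at least $1/(kM_k)$ in the second. Since $M_k=O_k(\log^{(k-1)}n)$, the claim follows. ∎

## 3 Adaptive Byzantine Secretary for Value Maximization

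Here $k=2$, and we may assume $\mathrm{val}(g_2)>0$. The *level* of an item of value $v$ is $\lfloor\log v\rfloor$, or $-\infty$ if $v=0$. Let $\theta$ be the level of $g_2$. It suffices to compete with $2^\theta$.

### 3.1 Algorithm

Set
$$R=\max\{\log^*n,\,50\},\qquad K=2R,\qquad T_0=K,\qquad T_{r+1}=2^{T_r/2}.$$
Since $T_{r+1}/4\ge2^{T_r/4}$, we have $T_R\ge n$. Split $[0,1/3]$ into equal intervals $I_1,\dots,I_K$. Let $\mu_i$ be the largest level seen in $I_i$, or $-\infty$ if $I_i$ is empty. The algorithm runs one of three procedures, chosen uniformly.

> **Procedure Sample.** Pick the $j$-th item, for a uniform $j\in[n]$.
>
> **Procedure Guess.** Draw $i\in[K]$, $r\in[R]$ and an integer $d\in[-2T_r,2T_r]$ uniformly. If $\mu_i$ is finite, pick the first item after $I_i$ with level at least $\mu_i+d$.
>
> **Procedure List.** At time $1/3$, form a list of levels. For each $i$ with $\mu_i$ finite, include
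> - the levels $\mu_i,\mu_i-1,\dots,\mu_i-T_0$, and
> - for each $r\in[R]$, the level of the first item in $I_i$ whose level is at least $\mu_i-T_r$.
>
> Let $\Theta=\{2^\ell:\ell\text{ is listed}\}$. Run Filter$(\Theta,2K^2,(1/3,2/3])$ and pick the $j$-th marked item, for a uniform $j\in[2m]$.

The list has at most $K(K+1+R)\le2K^2$ entries, as Filter requires.

### 3.2 Analysis

Call a stream *easy* if Sample or Guess has expected value at least $2^\theta$ on it.

**Lemma 3.1.** *A stream that is not easy has the following properties:*

- *(i) All levels are at most $\theta+T_R$.*
- *(ii) Let $i\in[K]$ and $r\in[R]$. If $\mu_i\ge\theta-T_r$ and all levels from the start of $I_i$ onward are at most $\theta+T_r$, then all levels after $I_i$ are at most $\theta+T_{r-1}$.*

*Proof.* If (i) fails, Sample earns at least $2^{\theta+T_R}/n\ge2^\theta$.

If (ii) fails, some item after $I_i$ has level $\ell\in(\theta+T_{r-1},\theta+T_r]$, and $|\ell-\mu_i|\le2T_r$. Guess draws the triple $(i,r,\ell-\mu_i)$ with probability at least $1/(5KRT_r)$, and it then picks an item of level at least $\ell$. Since $2^{T_{r-1}}=T_r^2$ and $T_r\ge2^R$, its expected value is at least
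$$2^\theta\,\frac{T_r}{5KR}\ \ge\ 2^\theta\,\frac{2^R}{10R^2}\ \ge\ 2^\theta .\qquad∎$$

Let $\mu_i^0$ be the largest level in $I_i$ in the null stream on $[0,1/3]$. Set $r_1=R$. Call $I_i$ *loud* if $r_i\ge1$ and $\mu_i^0\ge\theta-T_{r_i}$. Set $r_{i+1}=r_i-1$ if $I_i$ is loud, and $r_{i+1}=r_i$ otherwise. At most $R=K/2$ intervals are loud, and which ones they are does not depend on the times of $g_1$ and $g_2$.

**Lemma 3.2.** *Suppose $g_2$ arrives in an interval $I_j$ that is not loud, and $g_1$ arrives after time $1/3$. Then the stream is easy or $\theta$ is listed.*

*Proof.* Suppose the stream is not easy. We have $\mu_i=\mu_i^0$ for all $i<j$. So by Lemma 3.1 and induction on $i\le j$, all levels from the start of $I_i$ onward are at most $\theta+T_{r_i}$. Writing $r=r_j$, we get
$$\theta\le\mu_j\le\theta+T_r .$$
If $r=0$, the first rule lists $\theta$.

Now let $r\ge1$. The items of $I_j$ that precede $g_2$ belong to the null stream. As $I_j$ is not loud, their levels are strictly below $\theta-T_r\le\mu_j-T_r$. The level of $g_2$ is $\theta\ge\mu_j-T_r$. So $g_2$ is the first item of $I_j$ with level at least $\mu_j-T_r$, and the second rule lists $\theta$. ∎

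*Proof of Theorem 1.2 (algorithm).* The hypothesis of Lemma 3.2 holds with probability at least $\frac16\cdot\frac23=\frac19$. If the stream is easy with probability at least $1/18$, then Sample and Guess give expected value $\Omega(2^\theta)$.

Otherwise, with probability at least $1/18$, the level $\theta$ is listed and $g_1$ is pending at time $1/3$. This event depends only on the history up to that time. Given such a history, Lemma 2.2 with $v^*=2^\theta$ and $g=g_1$ shows that an item of value at least $2^\theta$ is marked with probability at least $1/24$. List picks it with probability $1/(2m)=\Omega(1/\log K)=\Omega(1/\log\log^*n)$. ∎

## 4 Lower Bound for Probability Maximization

In both lower bounds, items have integer *levels* and all green items have the same level $\theta$. In this section the value of an item is its level. We draw $\theta$ together with the adversary's coins, independently of the green arrival times. Conditioning on $\theta$ then gives a valid instance with a randomized adversary.

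### 4.1 Hiding One Green Item

Let $\mathrm{Geom}(p)$ be the law with mass $p(1-p)^{y-1}$ at $y=1,2,\dots$. For $\lambda>0$, put $p(t)=e^{-\lambda(2-t)}$.

A *$\lambda$-ladder* has *rungs* at the times of a rate-$\lambda$ Poisson process on $[0,1]$. A rung at time $t$ has an independent *jump* with law $\mathrm{Geom}(p(t))$. Let $X(t)$ be the sum of the jumps up to and including time $t$; a rung at time $t$ has level $X(t)$. The *top* of the ladder is $Y=X(1)+Z$, where $Z\sim\mathrm{Geom}(p(1))$ is independent. Every rung lies strictly below the top.

**Lemma 4.1.** *For each fixed $t$, the distance $Y-X(t)$ has law $\mathrm{Geom}(p(t))$ and is independent of the rungs up to time $t$. In particular, $Y\sim\mathrm{Geom}(e^{-2\lambda})$.*

*Proof.* The distance depends only on $Z$ and the later jumps, which gives independence. For $z\in(0,1]$, the generating function of $\mathrm{Geom}(p(t))$ is
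$$\varphi_t=\frac{p(t)z}{1-z+p(t)z}.$$
Since $p'=\lambda p$, we have $\frac{d}{dt}\ln\varphi_t=\lambda(1-\varphi_t)$. By Lemma A.1(ii),
$$\mathbb E\,z^{Y-X(t)}=\varphi_1\exp\Big(\lambda\int_t^1(\varphi_u-1)\,du\Big)=\varphi_1\cdot\frac{\varphi_t}{\varphi_1}=\varphi_t .\qquad∎$$

So a green item at the top looks like an extra rung. We state this property abstractly, because §5 needs it for a different process. For bookkeeping, some items of a stream $\sigma$ are *flagged*, and $T(\sigma)$ denotes the set of their times. We ignore the probability-zero event that two times coincide.

**Definition 4.2.** A *cover* of rate $\lambda$ and error $\delta$ consists of a random level $\theta$, random finite streams $\sigma$ and $(\sigma^t)_{t\in(0,1)}$, and an event $\mathcal E$ of probability at least $1-\delta$, such that:

- (C1) $\mathbb E|T(\sigma)|\le\lambda$.
- (C2) The stream $\sigma^t$ agrees with $\sigma$ before time $t$ and has a flagged item of level $\theta$ at time $t$. On $\mathcal E$, its flagged levels are distinct.
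- (C3) For every measurable $F\ge0$,
$$\int_0^1\mathbb E\big[\mathbf 1_{\mathcal E}\,F(\sigma^t,t)\big]\,dt\ \le\ \frac1\lambda\,\mathbb E\sum_{t\in T(\sigma)}F(\sigma,t).$$

Here $\sigma$ plays the role of the null stream, and $\sigma^t$ is what appears if the first green item arrives at time $t$.

Given a $\lambda$-ladder, let $\theta=Y$ and let $\sigma$ consist of the rungs. Let $\sigma^t$ consist of the rungs before $t$, an item of level $Y$ at time $t$, and then rungs that climb from $Y$ using the times and jumps in $(t,1]$ of an independent $\lambda$-ladder. Flag all items.

**Lemma 4.3.** *This is a cover of rate $\lambda$ and error 0. Moreover, suppose an algorithm is shown the rungs before time $t$ and then an item of level $Y$ at time $t$. If $f(t)$ is the probability that it picks this last item, then $\int_0^1f(t)\,dt\le1/\lambda$.*

*Proof.* Properties (C1) and (C2) are clear. The pairs (time, jump) of $\sigma$ form a Poisson process with intensity $\lambda\,dt\otimes\mathrm{Geom}(p(t))$. By Lemma 4.1, those of $\sigma^t$ form a copy of this process plus an independent point $(t,J)$ with $J\sim\mathrm{Geom}(p(t))$. So the Mecke formula, Lemma A.1(i), gives (C3) with equality.

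For the last claim, let $F(\rho,t)$ be the probability that the algorithm, run on the stream $\rho$, picks the item at time $t$. The sum in (C3) is then at most 1. ∎

### 4.2 Hiding Several Green Items

A *$(k,N)$-family* gives, for each $\theta\in[N]$, an adaptive adversary for $k$ green items of level $\theta$. Each adversary sends at most $k\ln^2N$ red items, all of positive integer level. When $k=1$, we also require all red levels to be below $\theta$. The family is *$\varepsilon$-hard* if, for uniform $\theta\in[N]$, every algorithm picks an item of level at least $\theta$ with probability at most $\varepsilon$.

Given a cover and a $(k-1,N)$-family, where $k\ge2$, we define an adversary for $k$ green items.

> **Adversary Switch**
>
> 1. Play $\sigma$ until the first green item arrives, at time $t$. Continue with $\sigma^t$, whose item at time $t$ is this green item.
> 2. Draw $U\in[N]$ uniformly. Let $s$ be the time of the $U$-th flagged item after $t$, or $\infty$ if there is none. If a second green item arrives before $s$, the switch *fails*; send no further red items.
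> 3. Otherwise, stop playing $\sigma^t$ after time $s$. Let $V$ be the set of levels of the last $N$ flagged items strictly before $s$ (or all of them, if there are fewer). Pad $V$ to size $N$ with the integers just above its maximum. Note that $\theta\in V$.
> 4. On $(s,1]$, with time rescaled, play the member of the family indexed by the rank of $\theta$ in $V$. Relabel its levels by the increasing map that sends $[N]$ onto $V$ and $N+j$ to $\max V+j$.

By (C2), this adversary uses only past green arrivals. Fix an algorithm, and let $H$ be the event that one of the following happens:

- (i) The switch fails.
- (ii) The switch succeeds, and the algorithm picks a flagged item in $[t,s]$.
- (iii) The switch succeeds, and the algorithm picks an item of level at least $\theta$ after $s$.

In particular, $H$ occurs whenever a green item is picked.

**Lemma 4.4.** *If the cover has rate $\lambda$ and error $\delta$, and the family is $\varepsilon$-hard, then*
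$$\Pr[H]\le\delta+\frac{2k^2N}{\lambda}+k\varepsilon .$$

*Proof.* Take a stream $\rho$ with distinct flagged levels and a time $t\in T(\rho)$. Consider the experiment in which $g_1$ arrives at $t$, the other green times are uniform, $\rho$ serves as $\sigma^t$, and $\theta$ is the level of $\rho$ at $t$. Let $F(\rho,t)$ be the probability that $g_1$ is the first green item and $H$ occurs. Set $F=0$ for all other pairs $(\rho,t)$. By symmetry among the green items and (C3),
$$\Pr[H]\ \le\ \delta+k\int_0^1\mathbb E[\mathbf 1_{\mathcal E}F(\sigma^t,t)]\,dt\ \le\ \delta+\frac k\lambda\,\mathbb E\sum_{t\in T(\sigma)}F(\sigma,t).\tag{1}$$
Fix $\rho$ with distinct flagged levels and flagged times $t_1<\dots<t_q$. We bound the contribution of each case to $\sum_aF(\rho,t_a)$.

*Case (i).* The last $N$ indices $a$ contribute at most $N$. Any other index contributes at most $(k-1)(t_{a+N}-t_a)$, and these differences sum to at most $N$. The total is at most $kN$.

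*Case (ii).* Up to time $s$ the algorithm sees $\rho$, whatever $a$ is. For fixed coins it picks at most one item of $\rho$. If that item is flagged, it can lie in $[t_a,s]$ for at most $N+1$ indices $a$. The total is at most $N+1$.

*Case (iii).* Group the terms by the index $b$ with $s=t_b$. This requires $b-N\le a<b$ and $U=b-a$, and the latter has probability $1/N$. Given that the other green items arrive after $t_b$, their times are independent and uniform in $(t_b,1]$. The algorithm's view up to $t_b$, the set $V$ and the relabeling all depend on $b$ but not on $a$. So its behavior after $t_b$ defines a single algorithm against the family. Different indices $a$ give different ranks in $V$, so by hardness the group of $b$ contributes at most $\varepsilon$. The total is at most $q\varepsilon$.

Hence $\sum_aF(\rho,t_a)\le2kN+q\varepsilon$. Substituting into (1) and using (C1) completes the proof. ∎

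**Lemma 4.5.** *For each fixed $k\ge1$ and all large $N$, there is an $O_k(1/\log^{(k)}N)$-hard $(k,N)$-family.*

*Proof.* We use induction on $k$. Take a $\lambda$-ladder with $\lambda=\frac12\ln N$, and for now let $\theta=Y$.

For $k=1$, the adversary sends the rungs. Only the green item has level at least $\theta$, so by Lemma 4.3 any algorithm succeeds with probability at most $1/\lambda$.

For $k\ge2$, put $N'=\lceil\sqrt\lambda\rceil$. Run Switch with the cover of Lemma 4.3 and a hard $(k-1,N')$-family. All items before $t$ are below $\theta$ and all items of $\sigma^t$ are flagged, so success implies $H$. By Lemma 4.4, the success probability is
$$O_k\big(1/\sqrt\lambda+1/\log^{(k-1)}N'\big)=O_k(1/\log^{(k)}N).$$

Next we limit the number of red items. Let the adversary fall silent for good if it is about to send more than $\lambda^2$ red rungs, not counting items sent after the switch. The number of red items in $\sigma$, or in any $\sigma^t$, has mean $\lambda$. So this changes the success probability by at most $1/\lambda$. The total number of red items is now at most $\lambda^2+(k-1)\ln^2N\le k\ln^2N$.

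Finally, let member $y$ of the family be this adversary conditioned on $Y=y$. By Lemma 4.1, each $y\in[N]$ satisfies
$$\Pr[Y=y]=\frac1N\Big(1-\frac1N\Big)^{y-1}\ge\frac1{eN}.$$
So making $\theta$ uniform on $[N]$ multiplies the success probability by at most $e$. ∎

*Proof of Theorem 1.1 (lower bound).* Apply Lemma 4.5 with $N=\lfloor\exp\sqrt{(n-k)/k}\rfloor$. There are at most $n$ items, and $\log^{(k)}N=\Theta_k(\log^{(k-1)}n)$ because $k\ge2$. Every algorithm therefore has success probability $O_k(1/\log^{(k-1)}n)$ on some member of the family. ∎

## 5 Lower Bound for Value Maximization

Fix a large integer $\kappa$. In this section there are two green items, and an item of level $\ell$ has value $\kappa^\ell$. We build a cover of rate $\kappa$ whose flagged levels decrease.

### 5.1 Construction

Let $L=\kappa^2$. For $j=L,L-1,\dots,1$, define
$$S_j=\sum_{l=j+1}^L\Delta_l,\qquad\lambda_j=\kappa^{S_j+4},\qquad\Delta_j=16^{\lambda_j},$$
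and let $S_0=\sum_{l=1}^L\Delta_l$. For each $j$, take an independent $\lambda_j$-ladder with variables $X_j,Z_j,Y_j$, and an independent *spare* copy of it. Put
$$x_0=0,\qquad x_j=x_{j-1}-\Delta_j+Y_j,\qquad\theta=x_L .$$
Write $D_j=x_j-\theta=\sum_{l>j}(\Delta_l-Y_l)$, so that $D_j\le S_j$.

Given a finite set $P=\{t_1<t_2<\cdots\}\subset(0,1)$, put $t_0=0$ and define a stream $\Sigma(P)$ in stages $j=1,\dots,L$.

- Stage $j$ starts at $t_{j-1}$ and ends at $t_j$. If $t_j$ does not exist, it runs until time 1 and is the last stage.
- A rung of ladder $j$ with time $u$ appears at time $t_{j-1}+u$, provided the stage is still running. It is unflagged and has level $x_{j-1}-\Delta_j+X_j(u)$.
- At time $t_j$ a flagged item of level $x_j$ appears. We call it *decoy $j$*.

Nothing appears after stage $L$. Thus each decoy is the top of a shifted ladder.

Let $P$ be an independent rate-$\kappa$ Poisson process on $[0,1]$, and let $\sigma=\Sigma(P)$. For $t\in(0,1)$, let $i=1+|P\cap[0,t)|$. If $i\le L$, define $\sigma^t$ as $\Sigma(P\cup\{t\})$ computed with two changes:

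- $Y_i$ is replaced by $Y_i-D_i$, so decoy $i$, at time $t$, has level $\theta$.
- Ladders $i+1,\dots,L$ are replaced by their spares, and the later levels are computed from $\theta$ by the same recursion.

If $i>L$, let $\sigma^t$ be the part of $\sigma$ before $t$, followed by a flagged item of level $\theta$ at time $t$.

Let $\mathcal E$ be the event that $|P|<L$ and that, for every $j$, both ladder $j$ and its spare satisfy $Y_j<\Delta_j$ and $Z_j>S_j$ and have at most $\Delta_j$ rungs.

### 5.2 Analysis

**Lemma 5.1.** *This is a cover of rate $\kappa$ and error $2/\kappa$. On $\mathcal E$, the only items of $\sigma^t$ with level at least $\theta$ are the flagged items up to time $t$.*

*Proof.* *The error.* Markov's inequality gives $\Pr[|P|\ge L]\le1/\kappa$. For a $\lambda_j$-ladder, the three conditions fail with probabilities at most $e^{2\lambda_j}/\Delta_j$, $S_je^{-\lambda_j}$ and $\lambda_j/\Delta_j$. Each of these is at most $1/\lambda_j\le\kappa^{-4}$. So $\mathcal E$ fails with probability at most $1/\kappa+6L\kappa^{-4}\le2/\kappa$.

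*The levels.* On $\mathcal E$, the conditions $Y_j<\Delta_j$ make the flagged levels of $\sigma^t$ strictly decreasing. This gives (C2), and (C1) is clear. An unflagged item of stage $j\le i$ has level at most $x_j-Z_j<x_j-S_j\le\theta$. An item of a later stage lies at or below the top of its shifted ladder, which is below $\theta$.

*Property (C3).* Fix $t$ and $P$ with $|P|<L$. Let $u=t-t_{i-1}$, and consider:

- $A$, which consists of ladders $1,\dots,i-1$ and the rungs of ladder $i$ up to time $u$;
- $J=Y_i-X_i(u)$;
- $B$, which consists of ladders $i+1,\dots,L$, and $B'$, which consists of their spares.

By Lemma 4.1, these four are independent and $J$ is geometric. There is a deterministic map $\Phi$ such that
$$\Sigma(P\cup\{t\})=\Phi(A,J,B),\qquad\sigma^t=\Phi(A,J-D_i,B').$$
On $\mathcal E$ we have $0\le D_i\le S_i<Z_i\le J$, so $J-D_i\ge1$. Since $D_i$ is a function of $B$ and the geometric mass function is decreasing,
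$$\Pr[J-D_i=y,\ D_i\ge0]\le\Pr[J=y]\qquad\text{for all }y\ge1 .$$
The pair $(J,D_i)$ is independent of $(A,B')$, and $B'$ has the law of $B$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}F(\sigma^t,t)\mid P]\ \le\ \mathbf 1_{\{|P\cup\{t\}|\le L\}}\;\mathbb E[F(\Sigma(P\cup\{t\}),t)\mid P].$$
Average over $P$ and integrate over $t$. By the Mecke formula, the right side becomes
$$\frac1\kappa\,\mathbb E\Big[\mathbf 1_{\{|P|\le L\}}\sum_{t\in P}F(\Sigma(P),t)\Big].$$
When $|P|\le L$ we have $T(\sigma)=P$, so (C3) follows. ∎

The decoys before the first green item are very valuable. The next lemma shows that they are too hard to catch.

**Lemma 5.2.** *Any algorithm run on $\sigma$ picks decoy $j$ with probability at most $\kappa/\lambda_j$.*

*Proof.* Condition on $t_1,\dots,t_{j-1}$ and ladders $1,\dots,j-1$. The duration $t_j-t_{j-1}$ is independent of ladder $j$ and has density at most $\kappa$ on $[0,1]$. If it equals $u$, the algorithm sees the rungs of ladder $j$ before time $u$ and then its top, with times and levels shifted by fixed amounts. By Lemma 4.3, the probability of picking the top is at most $\kappa\int_0^1f(u)\,du\le\kappa/\lambda_j$. ∎

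*Proof of Theorem 1.2 (lower bound).* Let $N=\lceil\sqrt\kappa\rceil$. Consider Switch with $k=2$, the cover above, and the $(1,N)$-family of Lemma 4.5. By Lemma 4.4, $\Pr[H]=O(1/\log\kappa)$.

The event $\mathcal E$ depends only on coins that can be drawn at time 0. Our final adversary plays Switch if $\mathcal E$ holds, and sends no red items otherwise. We bound the expectation of the picked value divided by $\mathrm{val}(g_2)=\kappa^\theta$, in four cases.

1. *$\mathcal E$ fails.* The ratio is at most 1, so the contribution is at most $2/\kappa$.
2. *$\mathcal E$ holds and a green item is picked.* The contribution is at most $\Pr[H]$.
3. *$\mathcal E$ holds and decoy $j$ is picked before the first green item.* The algorithm then also picks this decoy when run on $\sigma$. The ratio is $\kappa^{D_j}\le\kappa^{S_j}$. By Lemma 5.2, the total contribution is at most $\sum_j\kappa^{S_j+1}/\lambda_j=L\kappa^{-3}=1/\kappa$.
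4. *$\mathcal E$ holds and another red item is picked.* Its level is below $\theta$, by Lemma 5.1 before the switch and by the definition of a $(1,N)$-family after it. The contribution is at most $1/\kappa$.

So the expected ratio is $O(1/\log\kappa)$, and the same bound holds conditioned on some value of $\theta$.

It remains to count the items. There are at most $S_0+L+\ln^2N+2$ of them. The numbers $u_j=S_j+\kappa$ satisfy $u_L=\kappa$ and
$$u_{j-1}=u_j+16^{\kappa^{S_j+4}}\le2^{2^{2^{u_j}}}.$$
Hence $\log^*$ of the number of items is $O(\kappa^2)$. For a small constant $c>0$ and large $n$, the choice $\kappa=\lfloor c\sqrt{\log^*n}\rfloor$ gives at most $n$ items, and the ratio is $O(1/\log\log^*n)$. ∎

**Remark.** Both lower bounds hold even if at most $\sqrt n$ items are red. Apply them with $\lfloor\sqrt n\rfloor$ items, and add green items of value 0, which the algorithm could have simulated itself.

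## Appendix A: Useful Prior Results

We use two standard facts about Poisson processes; see [LP17, Chapters 3 and 4].

**Lemma A.1.** *Let $\Pi$ be a Poisson process with finite non-atomic intensity measure $\nu$.*

*(i) (Mecke formula) For every measurable $F\ge0$,*
$$\mathbb E\sum_{x\in\Pi}F(\Pi,x)=\int\mathbb E\,F(\Pi\cup\{x\},x)\,\nu(dx).$$

*(ii) For every measurable $h$ with values in $(0,1]$,*
$$\mathbb E\prod_{x\in\Pi}h(x)=\exp\int(h-1)\,d\nu .$$

## References

- [AGMS22] C. J. Argue, A. Gupta, M. Molinaro, S. Singla. Robust secretary and prophet algorithms for packing integer programs. SODA 2022. arXiv:2112.12920.
- [BBKTW94] S. Ben-David, A. Borodin, R. Karp, G. Tardos, A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 1994.
- [BGSZ20] D. Bradac, A. Gupta, S. Singla, G. Zuzic. Robust algorithms for the secretary problem. ITCS 2020. arXiv:1911.07352.
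- [BH08] M. Ben-Or, A. Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). FOCS 2008.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [BZ74] M. V. Burnashev, K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.
- [Dyn63] E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Math. Doklady*, 1963.
- [GKRS20] P. Garg, S. Kale, L. Rohwedder, O. Svensson. Robust algorithms under adversarial injections. ICALP 2020.
- [GL80] D. P. Gaver, P. A. W. Lewis. First-order autoregressive gamma sequences and point processes. *Advances in Applied Probability*, 1980.
- [GM09] S. Guha, A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Computing*, 2009.
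- [GS20] A. Gupta, S. Singla. Random-order models. In *Beyond the Worst-Case Analysis of Algorithms*, 2020. arXiv:2002.12159.
- [GST23] N. Gravin, E. Sun, Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. FOCS 2023.
- [GSW25] R. Ghuge, S. Singla, Y. Wang. Single-sample and robust online resource allocation. arXiv:2505.02963, 2025.
- [HKLNP26] A. Hebbar, R. Kumar, R. Levin, J. Naor, D. Panigrahi. Online algorithms with a sample: tight bounds and adversarial robustness. arXiv:2609.21889, 2026.
- [ISW20] N. Immorlica, S. Singla, B. Waggoner. Prophet inequalities with linear correlations and augmentations. EC 2020.
- [KM20] T. Kesselheim, M. Molinaro. Knapsack secretary with bursty adversary. ICALP 2020.
- [LP17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
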